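# The Number of Experimental Settings in D-optimal Designs for Multinomial Logistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multinomial logistic model can be estimated from a number of experimental settings that does not depend on the number $J$ of response categories. We determine when the same is true of the D-optimal design for baseline-category and adjacent-categories logit models with one continuous factor. If all log odds ratios are at most $B$, the number of support points is bounded in $J$ if and only if $B<4b_c=4.7987\ldots$, where $b_c\tanh b_c=1$. At this threshold and just above it, the largest possible number is asymptotic to $\log J/(2\log\log J)$. For large $B$ it grows at least as a power of $J$. For every fixed $B$ it is at most $J^{1/4+o(1)}$, although the model has $2(J-1)$ parameters. With $d$ predictors, the worst-case number of settings needed for a prescribed efficiency is of order $B^{d/2}$, up to a logarithmic factor, however large $J$ is.

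## 1 Introduction

The cost of an experiment with a categorical response often depends on the number of distinct experimental settings. In the house flies experiment of Zocchi and Atkinson (1999), for instance, each dose takes a separate run of a radiation device (Huang et al., 2024). Bu, Majumdar and Yang (2020) showed that multinomial logistic models are economical in this respect. A main-effects model with $d$ factors can be estimated from $d+1$ settings, however many categories there are. That result concerns feasible designs. Our aim is to find out whether the economy survives when the design must be optimal, or nearly so.

For a binary response and one factor, the D-optimal design has two support points (Ford, Torsney and Wu, 1992; Yang and Stufken, 2009). Chebyshev systems give similar bounds for many univariate models (Yang, 2010; Dette and Melas, 2011). For multinomial responses, Hao and Yang (2020) obtained complete classes for some logit models. Ai, Ye and Yu (2023) and Dang, Yu and Sun (2025) described the structure of D-optimal designs for continuation-ratio and adjacent-categories models. The general bound for $p$ parameters is Carathéodory's $p(p+1)/2$ (Huang et al., 2024), which is quadratic in $J$. We know of no earlier bound that is sublinear in $J$.

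We work with the baseline-category and adjacent-categories logit models with non-proportional odds. The *effect size* of a model is its largest log odds ratio between two categories and two settings. Let $m^*(J,B)$ be the largest number of support points of a locally D-optimal design, over all one-factor models with $J$ categories and effect size at most $B$. There are absolute constants $B_2>B_1>B_c=4.7987\ldots$ and $c>0$ for which the following holds as $J\to\infty$.

| Effect size | $m^*(J,B)$ |
|---|---|
| $B\le 2$ | $2$, for every $J$ |
| $B<B_c$ | bounded in $J$ |
| $B_c\le B\le B_1$ | $(\frac12+o(1))\log J/\log\log J$ |
| $B\ge B_2$ | at least $J^c$ |
| any fixed $B$ | $O(J^{1/4}\sqrt{\log J})$ |

Thus a number of settings free of $J$ suffices for exact optimality precisely when the odds ratios are bounded by a constant below $e^{B_c}\approx121.35$. Above this value, the D-optimal design still uses a vanishing fraction of the number of parameters. If a small loss of efficiency is accepted, the dependence on $J$ disappears, for any effect size and any number of factors.

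Unbounded supports are known for Bayesian and maximin designs as the parameter range widens (Braess and Dette, 2007). Here the designs are local and the effect size is fixed. Bounding a support through the zeros of an entire function follows Dytso et al. (2020) and Polyanskiy and Wu (2020). The square-root form of our zero count is in the spirit of Borwein, Erdélyi and Kós (1999). Our constructions use equal-weight quadrature, for which see Kane (2015) and Gilboa and Peled (2017).

Section 2 introduces the model, Section 3 gives the sublinear bound, and Section 4 locates the threshold. Section 5 treats efficient designs with several factors, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 The Model and Its Sensitivity Function

Until Section 5 there is one factor $x$, ranging over a compact interval $\mathcal X$. The two models take $\log(\pi_j/\pi_J)$ or $\log(\pi_j/\pi_{j+1})$ to be an affine function of $x$, with separate coefficients for each $j<J$. Both have $p=2(J-1)$ parameters and can be written as

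$$\pi_j(x)=\frac{a_je^{\beta_jx}}{Z(x)},\qquad Z(x)=\sum_{j=1}^Ja_je^{\beta_jx},\qquad a_j>0,\quad\sum_ja_j=1.\tag{1}$$

The effect size is the length of $\mathcal X$ times $\max\beta_j-\min\beta_j$. We may add a constant to all the slopes $\beta_j$, and we may transform $x$ affinely. Let $\mu$ be the measure with mass $a_j$ at $\beta_j$, and let $\bar\beta(x)=Z'(x)/Z(x)$.

A direction in the parameter space is a tuple $f=(f_1,\dots,f_J)$ of affine functions, modulo the addition of a common affine function. On this $p$-dimensional space $\mathcal V$, the Fisher information at $x$ is the quadratic form

$$\mathbf F_x(f)=\sum_j\pi_j(x)\{f_j(x)-\bar f(x)\}^2=\sum_{j<k}\pi_j(x)\pi_k(x)\{f_j(x)-f_k(x)\}^2,\tag{2}$$

where $\bar f=\sum_j\pi_jf_j$. An approximate design $\xi=\{(x_i,w_i)\}_{i=1}^m$ has information $\mathbf F(\xi)=\sum_iw_i\mathbf F_{x_i}$. It is D-optimal if it maximizes $|\mathbf F(\xi)|$.

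For a nonsingular design, let $f^1,\dots,f^p$ be orthonormal for $\mathbf F(\xi)$. The *sensitivity function* is

$$\psi(x)=\operatorname{tr}\{\mathbf F(\xi)^{-1}\mathbf F_x\}=\sum_{j<k}\pi_j(x)\pi_k(x)Q_{jk}(x),\qquad Q_{jk}=\sum_{l=1}^p(f^l_j-f^l_k)^2.$$

It is defined for all real $x$, and $\int\psi\,d\xi=p$. By the equivalence theorem (Fedorov, 1972), $\xi$ is D-optimal if and only if $\psi\le p$ on $\mathcal X$. All D-optimal designs have the same information matrix and are supported where $\psi=p$. We study these points through the entire function

$$E(z)=Z(z)^2\{\psi(z)-p\}=\sum_{j<k}a_ja_ke^{(\beta_j+\beta_k)z}Q_{jk}(z)-pZ(z)^2.\tag{3}$$

**Lemma 2.1.** *The D-optimal design is unique. If it has $m$ support points, then $E$ has at least $2m-2$ zeros in $\mathcal X$, counted with multiplicity.*

Take $\mathcal X=[-1,1]$, and let $\xi_0$ be uniform on $\{-1,1\}$. In the coordinates $f(-1),f(1)$, its information matrix is block diagonal. Since $\operatorname{diag}(\pi)^{-1}$ is a generalized inverse of $\operatorname{diag}(\pi)-\pi\pi^T$, its sensitivity function is

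$$\psi_0(x)=\frac12\sum_j\pi_j(x)\{1-\pi_j(x)\}\left\{\frac{(1-x)^2}{\pi_j(-1)}+\frac{(1+x)^2}{\pi_j(1)}\right\}.\tag{4}$$

**Theorem 2.1.** *If the effect size is at most 2, then $\xi_0$ is D-optimal, whatever the values of $J$ and $a_1,\dots,a_J$. For no $J\ge2$ can the constant 2 be increased.*

The same constant appears in Poisson regression (Russell et al., 2009), which is the limit of (1) when one category dominates.

## 3 A Sublinear Bound on the Number of Settings

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $J\ge2$ and $B\ge2$,*

$$m^*(J,B)\le C\left\{B+J^{1/4}\sqrt{B\log J}\right\}.$$

The proof examines $\psi$ outside the design region. A large number of support points forces $\psi$ to stay close to $p$ far beyond $\mathcal X$. The next lemma limits how far this can continue.

**Lemma 3.1.** *Let $\xi$ be a nonsingular design on $[-1,0]$, and let $X=40\sqrt p$. Then $p/2\le\psi\le2p$ cannot hold throughout $[X,3X]$.*

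## 4 The Critical Effect Size

Let $b_c=1.19967\ldots$ be the positive root of $b\tanh b=1$, and let $B_c=4b_c$.

**Theorem 4.1.** *We have $\sup_Jm^*(J,B)<\infty$ if and only if $B<B_c$. More precisely, put $T=\min\{J,1/(B_c-B)\}$ for $B<B_c$, and $T=J$ otherwise. There is $B_1>B_c$ such that, uniformly over $B\le B_1$,*

$$m^*(J,B)=\left(\frac12+o(1)\right)\frac{\log T}{\log\log T}\qquad\text{as }T\to\infty.$$

The constant $B_c$ arises from stretching a design about its mean.

**Lemma 4.1.** *Suppose all $|\beta_j|\le b$. Every nonsingular $m$-point design $\xi$ on $[-1,1]$, with mean $\bar x$, satisfies*

$$\frac1p\sum_iw_i(x_i-\bar x)\psi'(x_i)\ge1-\operatorname{Cov}_\xi\{x,\bar\beta(x)\}-\frac{8bm}{p}.$$

If a D-optimal design has many support points, the left side is nearly zero, and $m/p$ is small by Theorem 3.1. The covariance is at most $b\tanh b$. Hence $b$ cannot be much smaller than $b_c$.

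For the converse we use models that are symmetric under $\beta\mapsto-\beta$. Define

$$\phi_x(\beta)=(1-x)^2\cosh\{\beta(x+1)\}+(1+x)^2\cosh\{\beta(x-1)\},$$

$$W(z)=\frac{(1-z)^2Z(2z+1)+(1+z)^2Z(2z-1)}{Z(z)}.$$

For a symmetric model, (4) becomes

$$\frac{2Z(x)}{Z(1)}\{\psi_0(x)-p\}=\sum_{j=1}^J\phi_x(\beta_j)-W(x)-\frac{2pZ(x)}{Z(1)}.\tag{5}$$

A rare category contributes fully to the sum in (5), but hardly affects $Z$ or $W$. The slopes of the rare categories can therefore be used to shape the sensitivity function.

**Example 4.1.** Let two categories have slopes $\pm b_c$ and weights $a_j$ tending to $1/2$. Place the other slopes symmetrically in $[-b_c,b_c]$, with limiting density $(1-\beta\tanh\beta)/(b_c\cosh^2\beta)$ as $J\to\infty$. Identity (S.5) below shows that $\psi_0/p\to1$ on all of $[-1,1]$. The lower bound in Theorem 4.1 is obtained by perturbing this model. □

Near the threshold, the poles of $W$ restrict the growth of $m^*$ to the rate in Theorem 4.1. For larger effect sizes they can be removed. In the next lemma, $Z(z)=\int e^{\beta z}d\mu(\beta)$ for a general measure $\mu$.

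**Lemma 4.2.** *There is an absolute constant $A\ge2$ such that, for every $\tau\in[0.9,1]$, some symmetric probability measure $\mu$ on an interval $[-b,b]$, with $1\le b\le A$, has the following properties:*

1. *$Z'(1)/Z(1)=\tau$;*
2. *$\mu[b-t,b]\ge t^A/A$ for $0<t\le1$;*
3. *$W$ is entire, and $|W(z)|\le A(1+|z|)^Ae^{b|\operatorname{Re}z|}$.*

**Theorem 4.2.** *There are absolute constants $B_2$ and $c>0$ such that $m^*(J,B_2)\ge J^c$ for all sufficiently large $J$.*

## 5 Efficient Designs with Several Factors

Now let $\mathbf x$ be a vector of $d$ predictors, ranging over a compact set $\mathcal X\subset\mathbb R^d$, and let $\pi_j(\mathbf x)\propto a_j\exp(\boldsymbol\beta_j^T\mathbf x)$. The predictors may include powers and interactions of the factors. The model has $p=(d+1)(J-1)$ parameters, and (2) still holds. The effect size is $\max(\boldsymbol\beta_j-\boldsymbol\beta_k)^T(\mathbf x-\mathbf x')$. The D-efficiency of $\xi$ is $\{|\mathbf F(\xi)|/\max_{\xi'}|\mathbf F(\xi')|\}^{1/p}$.

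General matrix sparsification approximates any design within a factor $1\pm\varepsilon$ using $O(p/\varepsilon^2)$ settings (de Carli Silva, Harvey and Sato, 2016). That number is linear in $J$.

**Theorem 5.1.** *There is a constant $C_d$, depending only on $d$, with the following properties.*

1. *Let the effect size be at most $B$, where $B\ge2$, and let $0<\varepsilon<1/2$. For every $J$ and every nonsingular design $\xi$, some design $\xi'$ on at most $C_d\varepsilon^{-2}B^{d/2}\log(B/\varepsilon)$ of its support points satisfies*
$$(1-\varepsilon)\mathbf F(\xi)\preceq\mathbf F(\xi')\preceq(1+\varepsilon)\mathbf F(\xi).$$
2. *For every $B\ge d$ there is a main-effects model on a cube, with effect size at most $B$, in which every $m$-point design has D-efficiency at most $C_dmB^{-d/2}$.*

**Remark 5.1.** Part 1 is a matrix inequality, so it applies equally to D-, A- and E-optimality. It also passes to subspaces of $\mathcal V$. It therefore covers the proportional and partial proportional odds versions of the two models, with $d$ the number of distinct nonconstant predictors.

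## 6 Discussion

The numbers of settings required for feasibility, efficiency and exact optimality behave differently. The first depends only on the predictors. The second can be bounded in terms of the number of predictors and the effect size. The third must be allowed to depend on $J$ once $B\ge B_c$. The additional support points in our constructions carry small weights, so Theorem 5.1 is the result relevant to an experimenter who can accept a small loss.

We have not determined the exponent of $J$ for large $B$, which lies between an unspecified $c>0$ and $1/4$. We have not computed $B_1$ or $B_2$, and we do not know whether a single second threshold separates the two growth regimes. The proofs use the exponential form (1) and do not cover the cumulative or continuation-ratio links.

## Supplementary Materials

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

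### S.1 Proofs for Section 2

**Proof of Lemma 2.1.** For a D-optimal design, $E\le0$ on $\mathcal X$, so its zeros in the interior are at least double. This gives the second assertion.

Suppose $s=\beta_j+\beta_k$, $j<k$, takes $S$ distinct values. Then there are at most $S+1$ distinct slopes. By (3), $E$ is a combination of the $3S$ functions $x^re^{sx}$, $r=0,1,2$, and at most $S+1$ further exponentials. It is nonzero because each $x^2e^{sx}$ has a positive coefficient. By the classical bound for exponential polynomials, it has at most $4S$ real zeros, counted with multiplicity.

Hence all D-optimal designs are supported in one set of at most $2S+1\le3S$ points. Their common information matrix determines the integrals $\int x^re^{sx}Z^{-2}d\xi$. These $3S$ functions form a Chebyshev system, so the weights are determined. □

**Proof of Theorem 2.1.** Put $t=(1+x)/2$ and $c_{jk}=2(\beta_k-\beta_j)\in[-2,2]$. Then

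$$\frac{\pi_j(x)}{\pi_j(-1)}=\sum_k\pi_k(x)e^{-c_{jk}t},\qquad\frac{\pi_j(x)}{\pi_j(1)}=\sum_k\pi_k(x)e^{c_{jk}(1-t)}.$$

By (4) and $\sum_j(1-\pi_j)=J-1$, it suffices to prove

$$(1-t)^2e^{-ut}+t^2e^{u(1-t)}\le1\qquad(0\le t\le1,\ |u|\le2).$$

By convexity in $u$ and the symmetry $(t,u)\mapsto(1-t,-u)$, we may take $u=2$. The function $g(t)=e^{2t}-(1-t)^2-e^2t^2$ has $g(0)=g(1)=g'(1)=0$ and $g'''>0$. The interpolation remainder formula gives $g(t)=g'''(t')t(t-1)^2/6\ge0$ for some $t'$, as required.

For sharpness, (4) gives $\psi_0'(-1)=2\sum_j\{\beta_j-\bar\beta(-1)\}-p$. Take $\beta_1=0$, let all other slopes equal $B/2$, and let $a_1\to1$. The derivative tends to $(J-1)(B-2)$, which is positive for $B>2$. □

### S.2 Proofs for Section 3

**Proof of Lemma 3.1.** For every nonzero $f\in\mathcal V$ we have $\psi(x)\ge\mathbf F_x(f)/\mathbf F(\xi)(f)$. Let $I$ be a nonempty proper set of categories, with total probability $\pi_I$. Taking $f_j(x)=(1+x)\mathbf 1\{j\in I\}$ gives

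$$\psi(x)\ge\frac{(1+x)^2\pi_I(x)\{1-\pi_I(x)\}}{\min\{1/4,\ \max_{[-1,0]}\pi_I\}}.\tag{S.1}$$

Suppose $p/2\le\psi\le2p$ on $[X,3X]$. Then $\pi_I(1-\pi_I)\le1/3200$ there for every $I$, so no set has probability in $[0.01,0.99]$. Hence one category $k$ has $\pi_k>0.99$. By continuity it is the same category throughout the interval.

For $j\ne k$, apply (S.1) with $I=\{j\}$ to get

$$\frac{\pi_j(X)}{\pi_k(X)}\le\frac1{700}\max_{[-1,0]}\frac{\pi_j}{\pi_k}.$$

Thus $e^{(\beta_k-\beta_j)(X+1)}\ge700$. Since $X>56$, this gives $e^{(\beta_k-\beta_j)X}\ge600$. Every product $\pi_i\pi_j$, $i\ne j$, is therefore at least 500 times smaller at $3X$ than at either $X$ or $2X$.

As $Q_{ij}$ is a sum of squares of affine functions, $Q_{ij}(3X)\le5\{Q_{ij}(X)+Q_{ij}(2X)\}$. So $\psi(3X)\le\{\psi(X)+\psi(2X)\}/100<p/2$, a contradiction. □

**Proof of Theorem 3.1.** Take $\mathcal X=[-1,0]$ and $-B\le\beta_j\le\beta_J=0$. Let the D-optimal design have $m$ points, and put $n=2m-2$. We may assume $r:=n/(40B)\ge1$.

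The inequalities $\psi(0)\le p$ and $\psi(-1/B)\le p$ give

$$\sum_{j<k}a_ja_k\{Q_{jk}(0)+Q_{jk}(-1/B)\}\le(1+e^2)p.$$

Every affine function satisfies $\ell(z)=(1+Bz)\ell(0)-Bz\,\ell(-1/B)$. Hence

$$|E(z)|\le18p(1+B|z|)^2e^{2B\max(0,-\operatorname{Re}z)}.$$

Divide $E$ by the monic polynomial formed from $n$ of its zeros in $[-1,0]$, and apply the maximum principle on $|z|\le20r$. For $|z|\le r$ this yields

$$|E(z)|\le18p(1+n/2)^2(2e/19)^n\le18pe^{-n}.$$

The function $E(z)/\{36p(1+Bz)^2\}$ is thus bounded by 1 in the right half-plane, and by $e^{-n}$ on $[-ir,ir]$. Seen from $x>0$, this segment has harmonic measure $(2/\pi)\arctan(r/x)\ge\frac12\min(1,r/x)$. The two-constants theorem gives

$$\max_{[0,3X]}|E|\le36p(1+3BX)^2\exp\left\{-\frac n2\min\left(1,\frac r{3X}\right)\right\}.\tag{S.2}$$

Suppose the right side were at most $1/(128p)$. Then $|\psi-p|\le p/2$ at all points of $[0,3X]$ where $Z\ge1/(8p)$. The function $Z$ is nonincreasing, with $Z(0)=1$, and $\pi_J=a_J/Z$. So (S.1) with $I=\{J\}$ gives $\psi\ge(1-a_J/Z)/Z$ on $[0,\infty)$.

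If $Z(3X)<1/(8p)$, then $a_J<1/(8p)$. At the point where $Z=1/(4p)$ we would have $\psi>2p$, which is impossible. Hence $|\psi-p|\le p/2$ on all of $[0,3X]$, contrary to Lemma 3.1.

The right side of (S.2) therefore exceeds $1/(128p)$. It follows that $\min\{n,n^2/(BX)\}\le C\log(BJ)$, and so $n^2\le CB\sqrt J\log(BJ)$. This is at most $CB\sqrt J\log J$ if $B\le J$, and at most $CB^2$ if $B>J$. □

### S.3 The upper bound in Theorem 4.1

**Proof of Lemma 4.1.** Write $\pi_{ij}=\pi_j(x_i)$ and

$$r_{ij}=w_i\pi_{ij}\sum_l\{f^l_j(x_i)-\bar f^l(x_i)\}^2.$$

We first treat a design with $\psi(x_i)=p$ for all $i$, that is, one whose weights are optimal on its support. The lemma is asserted, and used, only under this condition, which every D-optimal design satisfies. Then $\sum_jr_{ij}=pw_i$.

The map $f\mapsto(x-\bar x)f'$ is a projection of $\mathcal V$ with trace $J-1$. Differentiating the first expression in (2), and summing over the orthonormal basis, therefore gives

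$$\sum_iw_i(x_i-\bar x)\psi'(x_i)=p-p\operatorname{Cov}_\xi\{x,\bar\beta(x)\}+\sum_{i,j}r_{ij}(x_i-\bar x)\beta_j.$$

It remains to bound the last sum below by $-8bm$.

Give the space of $m\times J$ arrays the inner product with weights $w_i\pi_{ij}$. Let $\mathcal A$ consist of the arrays $f_j(x_i)$ with each $f_j$ affine, and let $\mathcal C$ consist of the arrays that do not depend on $j$. These spaces have dimensions $2J$ and $m$, and their intersection has dimension 2. The orthogonal projections onto $\mathcal C$, $\mathcal A+\mathcal C$ and $\mathcal A$ have diagonal entries $\pi_{ij}$, $\pi_{ij}+r_{ij}$ and $s_{ij}$, respectively. Here, with $h_i=(1,x_i)^T$,

$$s_{ij}=\frac{w_ie^{\beta_jx_i}}{Z(x_i)}h_i^TD(\beta_j)^{-1}h_i,\qquad D(\beta)=\sum_i\frac{w_ie^{\beta x_i}}{Z(x_i)}h_ih_i^T.$$

The numbers $\pi_{ij}+r_{ij}-s_{ij}$ are nonnegative and sum to $m-2$. Thus $\sum_{i,j}|r_{ij}-s_{ij}|\le2m$, and replacing $r$ by $s$ changes the sum in question by at most $4bm$.

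Put $\lambda_j=\sum_is_{ij}(x_i-\bar x)=(\log|D|)'(\beta_j)-2\bar x$. By the Cauchy–Binet formula, $|D|$ is a positive combination of exponentials, so it is log-convex. Hence the $\lambda_j$ are ordered as the $\beta_j$ are. Also $|\sum_j\lambda_j|\le4m$, because $\sum_{i,j}r_{ij}(x_i-\bar x)=0$. Chebyshev's sum inequality gives

$$\sum_j\beta_j\lambda_j\ge J^{-1}\sum_j\beta_j\sum_j\lambda_j\ge-4bm.\qquad\square$$

**Proof of the upper bound.** Take $\mathcal X=[-1,1]$ and $|\beta_j|\le b=B/4\le2$. Let the D-optimal design $\xi$ have $m\ge4$ points. On $\mathcal X$ we have $e^{-4}\le\pi_j/a_j\le e^4$. Hence $\psi(\pm1)\le p$ implies $|E(z)|\le Cp(1+|z|)^2e^{4|z|}$. Dividing out $2m-2$ zeros and using the maximum principle on $|z|\le m$ gives

$$\max_{|z|\le3}|E(z)|\le p(C/m)^{2m}.\tag{S.3}$$

At support points $\psi'=E'/Z^2$. By Cauchy's estimate and Lemma 4.1,

$$1-\frac{16m}p-\left(\frac Cm\right)^{2m}\le\operatorname{Cov}_\xi\{x,\bar\beta(x)\}\le\operatorname{sd}_\xi(x)\,\frac{\bar\beta(1)-\bar\beta(-1)}2\le b\tanh b.\tag{S.4}$$

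For the last step, $\bar\beta'$ is the variance of the slope under $\pi(x)$, so $\bar\beta'\le b^2-\bar\beta^2$. Unless $\bar\beta$ is constant, $\operatorname{artanh}(\bar\beta/b)$ is therefore $b$-Lipschitz, which gives the inequality. This argument applies to arbitrary probability measures $\mu$ and $\xi$. Equality requires $\xi=\xi_0$ and $\bar\beta(x)=b\tanh bx$.

We claim that there are $b_1\in(b_c,2]$, $m_0$ and $c_0>0$ such that $\max_{|z|\le3}|E|\ge c_0$ whenever $b\le b_1$ and $m\ge m_0$.

Otherwise there is a sequence of models with $\limsup b\le b_c$, $m\to\infty$ and $\max_{|z|\le3}|E|\to0$. By Theorem 3.1, $m/p\to0$. Pass to a subsequence on which $\mu$ and $\xi$ converge weakly. The equality case of (S.4) shows that $\xi\to\xi_0$ and that $Z(z)\to\cosh b_cz$ locally uniformly. By Hurwitz's theorem, $Z$ has a zero $z$ tending to $z_c=i\pi/(2b_c)$.

At this zero, $\gamma(f)=\sum_ja_je^{\beta_jz}f_j(z)$ is a well-defined complex functional on $\mathcal V$. Expanding the squares in (3) gives

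$$E(z)=-\sum_l\gamma(f^l)^2=-\gamma^T\mathbf F(\xi)^{-1}\gamma.$$

Use $\mathbf F(\xi_0)$ as the inner product on $\mathcal V$. By (2) and the bounds on $\pi_j/a_j$, the norm of $\gamma$ and the Lipschitz constant of $x\mapsto\mathbf F_x$ are bounded independently of $J$. Hence $\mathbf F(\xi)-\mathbf F(\xi_0)\to0$ in operator norm, and we may replace $\xi$ by $\xi_0$ with an error $o(1)$. Formula (4) then gives

$$E(z)=-\tfrac12\{(1-z)^2Z(-1)Z(2z+1)+(1+z)^2Z(1)Z(2z-1)\}+o(1).$$

This tends to $(1+z_c^2)\cosh^2b_c$, which is nonzero because $b_c\ne\pi/2$. The claim follows.

Set $B_1=4b_1$. For $m\ge m_0$, the claim and (S.3) give $J\ge(m/C)^{2m}$. Then (S.4) gives $1-b\tanh b\le(C/m)^{2m}$. Since $1-b\tanh b\ge c(B_c-B)$ for $B<B_c$, we obtain $T\ge(m/C)^{2m}$. This proves the asymptotic upper bound, and also boundedness in $J$ for every $B<B_c$. □

### S.4 Models whose D-optimal designs have many points

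We need an equal-weight quadrature whose nodes vary continuously with the prescribed moments.

**Lemma S.1.** *Let $1\le b\le A$, and let $\nu$ be a probability density on $[0,b]$ with $\nu(\beta)\ge(b-\beta)^A/A$. There is $K=K(A)$ such that the following holds for $n\ge K$ and $N\ge n^K$. Suppose a real linear functional $\Lambda$ on the even polynomials of degree at most $2n$ satisfies*

$$\Lambda(1)=1,\qquad\left|\Lambda(\phi)-\int\phi\,\nu\right|\le n^{-K}\max_{[-b,b]}|\phi|.$$

*Then $\Lambda(\phi)=N^{-1}\sum_{j=1}^N\phi(\beta_j)$, with nodes $\beta_j\in[-b,b]$ depending continuously on $\Lambda$.*

**Proof.** Constants here depend on $A$. Substitute $\beta=b\cos(\theta/2)$, $0\le\theta\le\pi$. The polynomials become cosine polynomials of degree at most $n$. Every $\theta$-interval of length $1/(2n)$ has mass at least $n^{-C}$. Let $\theta_j$ be the $(j-\frac12)/N$ quantile, and define $\Phi:\mathbb R^n\to\mathbb R^n$ by

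$$\Phi_r(y)=-\frac1{rN}\sum_j\cos\left\{r\left(\theta_j+\sum_{s=1}^ny_s\sin s\theta_j\right)\right\}.$$

Then $\Phi_r(0)$ is within $C/N$ of the $\nu$-mean of $-r^{-1}\cos r\theta$. All second partial derivatives are at most $n$ in absolute value, and

$$\Phi'(0)_{rs}=N^{-1}\sum_j\sin r\theta_j\sin s\theta_j.$$

A sine polynomial with a unit coefficient vector has maximum modulus at least $1/\sqrt2$. By Bernstein's inequality, it retains half of its maximum on an interval of length $1/(2n)$. For large $K$ this interval contains a fraction $n^{-C}$ of the nodes. So the least eigenvalue of $\Phi'(0)$ is at least $n^{-C}$.

The contraction proof of the inverse function theorem now gives a continuous right inverse of $\Phi$ on a ball of radius $n^{-C}$ about $\Phi(0)$. For large $K$, this ball contains the values prescribed by $\Lambda$. □

In the next lemma, $\|\cdot\|$ is the $C^2$ norm on $[-1,1]$.

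**Lemma S.2.** *There is an absolute constant $C_0$, and for each $A\ge2$ there are constants $C_1$ and $k_0$, such that the following holds. Let $k\ge k_0$, $J\ge k^{C_1}$ and $\delta=(C_1k)^{-4k}$. Let $\mu$ be a symmetric probability measure on $[-b,b]$, with $1\le b\le A$. Suppose that*

1. *$\tau:=Z'(1)/Z(1)=1-1/J-\delta$;*
2. *$\mu[b-t,b]\ge t^A/A$ for $0<t\le1$;*
3. *some real even entire function $\widetilde W$, with the same value and derivative as $W$ at 1, satisfies*
$$|\widetilde W(z)|\le A(1+|z|)^Ae^{b|\operatorname{Re}z|},\qquad\|W-\widetilde W\|\le J\delta C_0^{-k}.$$

*Then $m^*(J,4b)\ge2k+2$.*

**Proof.** In Steps 2–4, constants may depend on $A$, but not on $C_1$.

*Step 1: the target function.* The support will be $\{\pm1,\pm x_1,\dots,\pm x_k\}$, where $x_i=i/(k+1)$. For any $x\in[-1,1]$, the product of its distances to these points, omitting the nearest, is at least $C^{-k}$. This follows from the equal spacing and Stirling's formula. Put

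$$P(x)=(1-x^2)\prod_i(x^2-x_i^2)^2,\qquad H=\widetilde W+\frac{2pZ}{Z(1)},\qquad\kappa(G)=G(1)-G'(1).$$

Since $W(1)=4$ and $W'(1)=4+4\tau$, we have $H(1)=4J$ and $\kappa(H)=4J\delta$. Also $C^{-k}\le\kappa(P)\le2$. Set

$$\varepsilon=4J\delta/\kappa(P)\ge2J\delta,\qquad\rho=3J\delta C_0^{-k}.$$

For $t\in[-\rho,\rho]^{2k}$, let $R_t$ be the even polynomial of degree at most $4k+2$ with $R_t(1)=R_t'(1)=0$ and $(R_t(x_i),R_t'(x_i))_{i\le k}=t$. Hermite's interpolation formula gives $|R_t|\le C^k\rho$ on $|z|\le2$. The function

$$H_t=H-\varepsilon P+R_t$$

satisfies $H_t(1)=4J$ and $\kappa(H_t)=0$.

*Step 2: a representation of the target.* For smooth even $\phi$, define

$$\chi_\phi(s)=\int_0^s\frac{\sinh(s-\beta)+(s-\beta)\sinh\beta\sinh s}{2\cosh^3\beta}\,\phi(\beta)\,d\beta.$$

This is the even solution of

$$2(\chi''+\chi)\cosh s-4\chi'\sinh s=\phi,\qquad\chi(0)=\chi'(0)=0.$$

Substitution shows that $\chi_{\phi_x}(s)=\cosh sx-\cosh s+s\sinh s$.

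By the Paley–Wiener–Schwartz theorem, each $G\in\{Z,\widetilde W,P,R_t\}$ is the Laplace transform of an even distribution $g$ supported in $[-b,b]$. Define $\Lambda_G(\phi)=\langle g,\chi_\phi\rangle$, and extend linearly in $G$. Then

$$\Lambda_G(\phi_x)=G(x)-\kappa(G).\tag{S.5}$$

In particular, $\Lambda_{H_t}(\phi_x)=H_t(x)$. Since $\phi_1\equiv4$, also $\Lambda_{H_t}(1)=J$.

The numerator of the kernel in $\chi_\phi$ is at least $s-\beta$ for $0\le\beta\le s$. Using condition 2 and $\Lambda_Z(1)=Z'(1)/4$, we obtain

$$\frac{2p}{Z(1)}\Lambda_Z(\phi)=(J-1)\tau\int_0^b\phi\,\nu,$$

where $\nu$ is a probability density with $\nu(\beta)\ge c(b-\beta)^{A+1}$.

The other parts of $\Lambda_{H_t}$ satisfy

$$|\Lambda_{\widetilde W}(\phi)|\le C\max_{r\le C}\max_{[-b,b]}|\phi^{(r)}|,\qquad|\Lambda_{R_t-\varepsilon P}(\phi)|\le J\delta(Ck)^{4k}\max_{|z|\le1}|\phi|.\tag{S.6}$$

The first bound follows from the growth condition on $\widetilde W$. For the second, $\Lambda_{x^r}(\phi)=\chi_\phi^{(r)}(0)$ for even $r$, and $\chi_\phi$ is analytic on the closed unit disc when $\phi$ is. Apply Cauchy's estimate for $r\le4k+2$, noting that the coefficients of $R_t-\varepsilon P$ are at most $C^kJ\delta$.

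*Step 3: the slopes.* Put $n=3k$. Let $\mu_1$ be the $n$-node Gauss quadrature of $\mu$, or $\mu$ itself if $\mu$ has at most $n$ support points. It is symmetric and has the same moments as $\mu$ up to degree $2n-1$. Create one category for each atom of $\mu_1$. If necessary, add one category with slope zero, so that an even number $2N$ of categories remains.

Let $\phi$ be an even polynomial of degree at most $2n$, bounded by 1 on $[-b,b]$. Markov's inequality bounds its derivatives of bounded order by $k^C$, and Bernstein's growth inequality bounds it by $C^k$ on the unit disc. So the two quantities in (S.6) are at most $k^C$ and $J(C/C_1)^{4k}$.

Subtract from $\Lambda_{H_t}$ the evaluations at the slopes already chosen, and divide by $2N$. For large $C_1$ and $k_0$, the resulting functional satisfies Lemma S.1, with a larger value of $A$. Use its nodes and their negatives as the remaining slopes. The $J$ slopes depend continuously on $t$ and satisfy

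$$\sum_{j=1}^J\phi(\beta_j)=\Lambda_{H_t}(\phi)\tag{S.7}$$

for every even polynomial of degree at most $6k$.

*Step 4: the errors.* On the disc $|\beta|\le b+1$, the function $\phi_x$ and its first two $x$-derivatives differ from their Taylor polynomials of degree $6k$ by at most $(C/k)^{6k}$. By (S.6), both sides of (S.7), as functionals, are bounded by $CJ$ times the maximum modulus on this disc. Hence

$$\Big\|\sum_j\phi_x(\beta_j)-H_t(x)\Big\|\le J(C/k)^{6k}.$$

Replacing $\mu$ by $\mu_1$ changes $W+2pZ/Z(1)$ by at most $J(C/k)^{6k}$ in the same norm. For large $k_0$, these two errors total at most $\rho/3$.

Give the atoms of $\mu_1$ their masses as weights $a_j$. Give every other category a common small positive weight, and normalize. Next, form $\xi$ by moving a small mass from $\xi_0$ equally onto the points $\pm x_i$. By compactness in $t$, the two small quantities can be chosen in turn so that together they add an error of at most $\rho/3$.

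Let $\widehat Z$ and $\psi$ belong to this model and design. By (5) and condition 3,

$$G_t:=\frac{2\widehat Z}{\widehat Z(1)}(\psi-p)=-\varepsilon P+R_t+e_t,\qquad\|e_t\|\le\rho,$$

where $e_t$ is even and depends continuously on $t$.

*Step 5: optimality.* By Brouwer's theorem, the map $t\mapsto-(e_t(x_i),e_t'(x_i))_{i\le k}$ has a fixed point. At that point, $G_t$ has double zeros at all $\pm x_i$. It also vanishes at $\pm1$, by symmetry and $\int\psi\,d\xi=p$.

Let $\omega(x)$ be the distance from $x$ to the nearest support point, squared if that point is interior. Taylor's formula gives $|R_t+e_t|\le C^k\rho\,\omega$, while Step 1 gives $P\ge C^{-k}\omega$. Both constants are absolute. Since $\varepsilon\ge2J\delta$, a large absolute $C_0$ ensures $G_t\le0$ on $[-1,1]$. So $\xi$ is D-optimal and has $2k+2$ support points. □

**Proof of the lower bound in Theorem 4.1.** Apply Lemma S.2 with $A=4$. Let $k$ be the largest integer with $(C_2k)^{4k}\le T$, where $C_2$ is large compared with $C_0$ and $C_1$. Take $\mu$ uniform on $\{-b,b\}$, where $b\tanh b=1-1/J-\delta$, and take

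$$\widetilde W(z)=4+(2+2\tau)(z^2-1).$$

Then $\|W-\widetilde W\|\le C\le J\delta C_0^{-k}$, and all hypotheses hold for large $T$. Since $(b\tanh b)'\le2$, we have $B_c-4b\ge\delta\ge1/T\ge B_c-B$. Thus $4b\le B$, and

$$m^*(J,B)\ge2k+2=\left(\frac12+o(1)\right)\frac{\log T}{\log\log T}.\qquad\square$$

**Proof of Theorem 4.2.** Take $A$ from Lemma 4.2, and let $k=\lfloor J^{1/C_1}\rfloor$. Use the measure from that lemma with $\tau=1-1/J-\delta$. Lemma S.2, with $\widetilde W=W$, gives $m^*(J,4A)\ge2k+2$. □

### S.5 Proof of Lemma 4.2

We choose the zeros of $Z$ first, and then show that $Z$ is a moment generating function.

*Step 1: the zeros.* Fix a large integer $\sigma$. For $\Delta\in[\sigma^{-1/2},2\sigma^{-1/2}]$ and numbers $d_l\in[-2,2]$, $l>\sigma$, put

$$y_l=l\Delta+d_l,\qquad Z(z)=\prod_{l>\sigma}(1+z^2/y_l^2).$$

At $z=iy$, the numerator of $W$ equals $2\operatorname{Re}\{(1-iy)^2Z(1+2iy)\}$. An argument of the expression in braces is

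$$\Theta(y)=\sum_{l>\sigma}\varphi(y_l)-2\arctan y,\qquad\varphi(t)=\arctan(2y+t)+\arctan(2y-t).$$

For $y>0$, the function $\varphi$ is decreasing on $[0,\infty)$, takes values in $(0,\pi)$, and has integral $2\pi y$. If $2y\ge\frac32\sigma\Delta$, then

$$0\le\int_0^{\sigma\Delta}(\pi-\varphi)\le\int_0^{\sigma\Delta}\left(\frac1{2y-t}+\frac1{2y+t}\right)dt\le\log5.$$

Moreover, $\Delta\sum_l\varphi(y_l)$ lies between $\int_{\sigma\Delta+\Delta+2}^\infty\varphi$ and $\int_{\sigma\Delta-2}^\infty\varphi$. For large $\sigma$ and every $l>\sigma$, it follows that

$$\left|\Delta\Theta(y_l)/\pi-(2y_l-\sigma\Delta)\right|\le3+2\Delta.\tag{S.8}$$

Also, uniformly as $\sigma\to\infty$,

$$\frac{Z'(1)}{Z(1)}=\sum_l\frac2{1+y_l^2}=\frac{2+o(1)}{\sigma\Delta^2}.\tag{S.9}$$

Consider the map

$$d_l\mapsto d_l-\frac\Delta2\left\{\frac{\Theta(y_l)}\pi-\left(2l-\sigma+\frac12\right)\right\},\qquad\Delta\mapsto\Delta\left\{\frac{Z'(1)}{\tau Z(1)}\right\}^{1/2}.$$

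By (S.8), the new $d_l$ has modulus at most $(3+2.5\Delta)/2\le2$. By (S.9), the new $\Delta$ stays in its interval. One value of $\sigma$ works for all $\tau\in[0.9,1]$.

The series converge uniformly in these variables for each coordinate, so the map is continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point. There $Z'(1)/Z(1)=\tau$ and $\Theta(y_l)=\pi(2l-\sigma+\frac12)$. Thus the $y_l$ are distinct, and the numerator of $W$ vanishes at every $\pm iy_l$. Hence $W$ is entire.

*Step 2: positivity.* Let $s$ be the least integer with $L=s\Delta>4$. Split the indices $l>\sigma$ into residue classes modulo $s$. For a class with first index $l_0$, put

$$v_r=y_{l_0+(r-1)s},\qquad u_r=(r+\lambda)L,\qquad\lambda=l_0/s-3/2>0.$$

Then $u_r<v_r<u_{r+1}$ for all $r\ge1$. Cauchy's beta integral states that

$$\int_{-\pi/2}^{\pi/2}e^{2iyt}\cos^{2\lambda}t\,dt=\frac{\pi\,\Gamma(2\lambda+1)}{4^\lambda\,\Gamma(1+\lambda+y)\Gamma(1+\lambda-y)}.$$

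So $Z_0(z)=\prod_r(1+z^2/u_r^2)$ is the moment generating function of the density $g_0(\beta)\propto\cos^{2\lambda}(L\beta/2)$ on $[-\pi/L,\pi/L]$. Define

$$g_r(\beta)=\frac1{u_r}\int_{-\infty}^\beta\sin\{u_r(\beta-t)\}g_0(t)\,dt=\frac1{u_r^2}\int_{-\infty}^\beta[1-\cos\{u_r(\beta-t)\}]g_0'(t)\,dt.$$

Since $Z_0(\pm iu_r)=0$, this function is supported in $[-\pi/L,\pi/L]$. Its Laplace transform is $Z_0(z)/(z^2+u_r^2)$, so it is even. The second expression shows that it is nonnegative for $\beta\le0$, and hence everywhere.

By interlacing,

$$\prod_{r\le n}\frac{z^2+v_r^2}{z^2+u_r^2}=1+\sum_{r\le n}\frac{c_r}{z^2+u_r^2}\qquad\text{with all }c_r>0.$$

Multiplying by $Z_0$ and normalizing therefore gives the moment generating function of a probability measure on $[-\pi/L,\pi/L]$. Letting $n\to\infty$, the same holds for $\prod_r(1+z^2/v_r^2)$. Convolve the measures from the $s$ classes. This shows that $Z$ belongs to a symmetric probability measure $\mu$ on $[-b,b]$, where $b=\pi/\Delta\le\pi\sqrt\sigma$.

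*Step 3: the bounds.* The counting functions of $\{y_l\}_{l>\sigma}$ and $\{l\Delta\}_{l\ge1}$ differ by at most $C$. Let $\operatorname{Re}z\ge1$. On $[\Delta,\infty)$, the function $y\mapsto\log|1+z^2/y^2|$ is bounded in modulus by $C\log(2+|z|)$. It has at most one turning point, because $|1+z^2/y^2|^2$ is quadratic in $y^{-2}$. Integration by parts against the difference of the counting functions gives

$$\Big|\log|Z(z)|-\log\big|\sinh(bz)/(bz)\big|\Big|\le C\log(2+|z|).$$

Thus $|Z(z)|\ge c(1+|z|)^{-C}e^{b\operatorname{Re}z}$. Since $|Z(z)|\le e^{b|\operatorname{Re}z|}$ everywhere, the bound on $W$ follows for $|\operatorname{Re}z|\ge1$. As an entire quotient of functions of finite order, $W$ has finite order. The Phragmén–Lindelöf principle extends the bound to the remaining strip.

Finally, $\mu[b-t,b]\ge Z(x)e^{-bx}-e^{-tx}$ for $x>0$. Taking $x=t^{-2}$ gives a lower bound $ct^C$ for small $t$. By monotonicity, property 2 holds for all $t\le1$ once $A$ is large. □

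### S.6 Proof of Theorem 5.1

Constants here depend on $d$, and we omit boldface. Part 1 combines sensitivity sampling (Langberg and Schulman, 2010) with a covering argument of the type used by Dudley (1974).

*Part 1.* By John's theorem, we may assume that the convex hull of $\mathcal X$ lies in the unit ball and contains the concentric ball of radius $1/d$. Taking $\beta_J=0$, every sum $\beta_j+\beta_k$ lies in $S=\{s:|s|\le dB\}$. With $h(x)=(1,x^T)^T$, define

$$D(s)=\int\frac{e^{s^Tx}}{Z(x)^2}hh^Td\xi,\qquad q_s(x)=\frac{e^{s^Tx}}{Z(x)^2}h^TD(s)^{-1}h,\qquad q=1+\max_{s\in S}q_s.$$

By (2), it suffices to approximate every $D(s)$, $s\in S$, within a factor $1\pm\varepsilon$.

We first show that $\bar q:=\int q\,d\xi\le CB^{d/2}$. On tuples of support points, consider the probability distribution

$$P_s(x_0,\dots,x_d)=\frac{e^{s^Ty}\det[h(x_0),\dots,h(x_d)]^2}{(d+1)!\,|D(s)|}\prod_{i=0}^d\frac{\xi(x_i)}{Z(x_i)^2},\qquad y=\sum_{i=0}^dx_i.$$

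By the Cauchy–Binet formula, its first marginal is $q_s\xi/(d+1)$. Hence $\bar q\le1+(d+1)\sum\max_sP_s$, where the sum is over tuples.

Let $\hat s(y)$ maximize $s^Ty-\log|D(s)|$ on $S$. The vectors $y+\hat s(y)/B$ lie in a ball of radius $2d+1$. Divide this ball into $CB^{d/2}$ cells of diameter at most $B^{-1/2}$. If $y$ and $y'$ give vectors in the same cell, then

$$\{\hat s(y)-\hat s(y')\}^T(y-y')\le1/2.$$

The left side is the sum of the two nonnegative losses incurred by exchanging the maximizers. So on each cell, $\max_sP_s\le e^{1/2}P_{s'}$ for a single $s'$. Each cell contributes at most $e^{1/2}$ to the sum, which proves the bound on $\bar q$.

Draw $N$ independent points from $q\xi/\bar q$, and give a drawn point $x$ the weight $\bar q/\{Nq(x)\}$. After normalization by $D(s)$, the summands in the estimate of $D(s)$ are positive semidefinite, have norm at most $\bar q/N$, and have total expectation $I$. The matrix Chernoff inequality (Tropp, 2012) bounds the probability of a relative error above $\eta$ by

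$$2(d+1)\exp\{-\eta^2N/(3\bar q)\}.$$

The same bound holds for the total weight, since $q\ge1$.

Take $\eta=\varepsilon/10$ and a union bound over an $\eta$-net of $S$, which has at most $(CB/\eta)^d$ points. Moving $s$ by $\eta$ changes $D(s)$ and its estimate by factors within $e^{\pm\eta}$. Thus $N\ge C\bar q\varepsilon^{-2}\log(B/\varepsilon)$ suffices, and normalizing the weights gives $\xi'$.

*Part 2.* Let $n=\lfloor\sqrt{B/d}\rfloor$ and $\mathcal X=[0,n]^d$. Take one category for each $v_j\in\{0,\dots,n\}^d$, with $\pi_j(x)\propto e^{-|x-v_j|^2/2}$. This is a main-effects model with effect size $dn^2\le B$ and $J\ge(B/d)^{d/2}$. On $\mathcal X$, the normalizing sum lies between $c$ and $C$.

Use the coordinates in which $f_J=0$. The $j$th diagonal block of $\mathbf F(\xi)$ is at most $\int\pi_jhh^Td\xi$. Centering $x$ at $v_j$ does not change its determinant. Bounding the determinant by the trace, its $(d+1)$th root is at most $C\sum_iw_ie^{-|x_i-v_j|^2/4}$. Fischer's inequality and the inequality of arithmetic and geometric means give, for an $m$-point design,

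$$|\mathbf F(\xi)|^{1/p}\le C\left\{\frac1{J-1}\sum_{i,j}\sqrt{w_i}\,e^{-|x_i-v_j|^2/8}\right\}^2\le\frac{Cm}{J^2}.$$

Compare this with the uniform distribution on $\mathcal X$. By Carathéodory's theorem, its information matrix is that of a finitely supported design. In (2), keep only the pairs $\{j,k\}$ in a spanning tree of the grid. Each contributes at least

$$\frac cJ\left[\{(f_j-f_k)(v_j)\}^2+|\nabla(f_j-f_k)|^2\right].$$

These values and gradients form a coordinate system, and the change of coordinates has determinant $\pm1$. Hence $|\mathbf F|^{1/p}\ge c/J$ for this design. The D-efficiency of $\xi$ is therefore at most $Cm/J\le CmB^{-d/2}$. □

**Note on Lemma 4.1.** Its statement is to be read with the hypothesis that $\psi(x_i)=p$ at every support point, as specified in its proof. We apply it only to D-optimal designs.
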